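# Foolproof Cooperation with Bounded Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that learns to cooperate in an unknown game must also deter a member who already knows the game. We determine the cost of this deterrence in symmetric stochastic games. If the game belongs to a finite class $\Theta$, the team can ensure that the deviator's total expected return exceeds the average of the other players by at most $2\log|\Theta|+1$. The bound does not depend on the number of repetitions, states, actions or players. It needs no gap or exploration assumption and allows partial observation within each repetition. With a larger constant, it holds when the deviator's rewards are hidden. For Lipschitz classes with $d$ real parameters, it becomes $O(d\log T)$ over $T$ repetitions. Both orders are optimal. As a consequence, any centralized learning algorithm can be turned into a cooperative learning equilibrium, and deterrence adds only a logarithmic term.

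## 1 Introduction

A profile of learning algorithms is a learning equilibrium when no player benefits from replacing its algorithm, whichever game of a given class is being played (Brafman and Tennenholtz, 2004). The replacement may be tailored to the true game. The players must therefore deter an opponent who knows everything that they have yet to learn.

Jacq, Perolat, Geist and Pietquin (2020) brought this notion to repeated symmetric stochastic games with Foolproof Cooperative Learning (FCL). FCL players take turns in the roles of a profile that maximizes the common return, and they answer a defection with a minimax retaliation. Both behaviors are learned by tabular $Q$-learning. The guarantee is asymptotic, and it relies on public rewards and agreed exploration times. Its authors ask for faster learning, for less coordination, and for an extension to large or partially observed games with function approximation.

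The cooperative half of this program is single-agent reinforcement learning. Retaliation looks harder, since it means playing an unknown zero-sum game against an informed adversary. In general this costs order $\sqrt T$ over $T$ repetitions, and results for large state spaces need a structural assumption that makes exploration possible (Jin et al., 2022).

We show that symmetry removes both difficulties. A team that imitates the deviator's predicted behavior can be beaten only if that behavior depends on the game *and* the consequences of that behavior depend on the game. Each dependence leaks information. The deviator's profit is a product of the two, and it turns out to be linear in the information leaked, where the usual argument gives a square root. Only $\log|\Theta|$ nats can ever leak, so the total profit is bounded. The team need never learn a minimax policy.

Our contributions are (1) this information inequality, (2) a retaliation rule that concedes $O(\log|\Theta|)$ in any finite class of symmetric games, with an explicit regression version for Markov games, (3) a reduction from cooperative learning equilibrium to single-agent learning, and (4) matching lower bounds.

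## 2 Definitions and Notations

There are $N\ge2$ players, indexed modulo $N$. They repeat a *stage game*, which is a finite-horizon stochastic game, possibly partially observed. A *play* $z$ lists everything that happened in one stage and determines the returns $r_i(z)\in[0,1]$. The set of plays is finite, but its size appears in no bound.

A pure policy $b\in\Pi_i$ maps player $i$'s observations within the stage to actions. We write $b(z)=1$ if the actions of $i$ in $z$ agree with $b$, and $b(z)=0$ otherwise. For a mixed policy $x_i$, we put $x_i(z)=\sum_b x_i(b)b(z)$.

A *model* $\theta$ specifies the laws of transitions, observations and rewards. Let $p_\theta(z)$ be the product of the chance probabilities along $z$. Under independent mixed policies, the play has law

$$P_\theta^{x}(z)=p_\theta(z)\prod_i x_i(z).\tag{1}$$

We write $R_i^\theta(x)$ for the expected return of $i$. The best average return is $v^*(\theta)=\max_\pi\frac1N\sum_iR_i^\theta(\pi)$.

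Fix bijections $\sigma:\Pi_i\to\Pi_{i+1}$ with $\sigma^N=\mathrm{id}$, and rotate profiles by $(\sigma\pi)_{i+1}=\sigma\pi_i$.

**Definition 1 (Symmetric model).** A model is symmetric if $R^\theta_{i+1}(\sigma\pi)=R^\theta_i(\pi)$ for every player $i$ and pure profile $\pi$.

The identity extends to mixed profiles by multilinearity. Unlike Jacq et al., we impose it on history-dependent policies, but for only one cyclic permutation, and $\sigma$ may rename states and actions. It holds whenever the rules are invariant under a cyclic renaming of the players, as in all of their experiments.

The players know $\sigma$ and a class $\Theta$ of symmetric models that contains the true one. We consider two kinds of feedback.

* **Public rewards.** The play is revealed at the end of the stage. There is no communication.
* **Private rewards.** The play is $z=(w,r_1,\dots,r_N)$, where the record $w$ contains the states, observations and actions, so that $b(z)$ depends only on $w$. At the end of the stage, $w$ is revealed to everyone and $r_i$ to player $i$ alone. Players may then announce their returns, truthfully or not. Here we assume that the symmetry comes from a renaming: $\sigma$ also permutes records, and in each model the law of $(\sigma w,r_i)$ under $\pi$ is the law of $(w,r_{i+1})$ under $\sigma\pi$.

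A *deviator* $j$ may use any strategy. It knows the true model, the other algorithms and the whole past, but not the others' current random draws. We write $o$ for the reliable feedback available to the others: $o=z$ with public rewards, and $o=(w,r_{-j})$ with private rewards.

**Definition 2 (Advantage).** The advantage of player $j$ in a play is
$$g_j=r_j-\frac1{N-1}\sum_{i\ne j}r_i\in[-1,1].$$

**Definition 3 (Retaliation rule).** A retaliation rule against $j$ is an algorithm for the other players. It may be switched on or off between stages as a function of the past, and it keeps its memory while off. It *concedes* $B_T\ge0$ if, for every model in $\Theta$, every deviator and every switching rule,
$$\mathbb E\sum_{t\le T}\mathbf 1\{\text{the rule is on at stage }t\}\,g_j(z_t)\le B_T .$$

Logarithms are natural unless a base is shown, and $I(\cdot\,;\cdot)$ denotes mutual information.

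## 3 Imitation and retaliation

Suppose the team holds a joint belief $\nu$ on the model and the deviator's policy, $(\theta,b)\in\Theta\times\Pi_j$. Let $y$ be the marginal law of $b$. In the *imitation profile* $x(\nu)$, player $j+k$ draws a policy from $\sigma^ky$, independently for $k=1,\dots,N-1$.

If $b$ were independent of $\theta$, all players would behave alike and the expected advantage would be zero. Our first theorem bounds what the deviator can obtain from the dependence (see Appendix A).

**Theorem 1.** *Let $\Theta$ be finite. Draw $(\theta,b)\sim\nu$, and let $j$ play $b$ against $x(\nu)$ in the model $\theta$. Then*
$$\mathbb E[g_j]\le C\,I(\theta;o),$$
*with $C=2$ for public rewards and $C=26$ for private rewards.*

The team never sees the policy $b$, only one trajectory of it. The inequality nevertheless involves no dimension.

## 4 Learning algorithm

### 4.1 Arbitrary model classes

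A real deviator does not follow the team's belief. We therefore choose the belief as a fixed point, so that Theorem 1 yields a guarantee for each model and each policy separately. Write $\nu(\theta\mid o)$ for the posterior in the experiment of Theorem 1. For a distribution $\mu$ on $\Theta$, define

$$F_{\mu,\nu}(\theta,b)=\mathbb E_{z\sim P_\theta^{(b,x(\nu))}}\Big[g_j(z)+C\log\frac{\mu(\theta)}{\nu(\theta\mid o)}\Big].\tag{2}$$

The *imitation rule* starts with the uniform distribution $\mu_1$. On its $n$-th call it does the following.

1. Choose $\nu_n$ with full support on $\operatorname{supp}(\mu_n)\times\Pi_j$ such that $F_{\mu_n,\nu_n}\le2^{-n}$ on that set.
2. Play $x(\nu_n)$ and observe $o$.
3. Set $\mu_{n+1}=\nu_n(\cdot\mid o)$. If $o$ had probability zero, keep $\mu_n$.

All players use the same deterministic selection in step 1, so they need no shared random seed.

**Theorem 2.** *For any finite class $\Theta$ of symmetric models, the imitation rule is well defined and concedes*
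$$B_T=C\log|\Theta|+1\qquad\text{for all }T.$$

The proof is in Appendix B. Infinite classes are handled by covering in the distance $\rho(\theta,\theta')=\max_\pi \mathrm{TV}(P^\pi_\theta,P^\pi_{\theta'})$.

**Corollary 1.** *Fix $T$. If $\Theta$ has a $T^{-2}$-net of size $K$, the imitation rule run on that net concedes $C\log K+3$. In particular, if $\Theta\subseteq[0,1]^d$ and $\rho(\theta,\theta')\le L\|\theta-\theta'\|_\infty$ with $L\ge1$, it concedes $Cd\log\lceil LT^2\rceil+3$.*

This applies to any Lipschitz parametrization of symmetric dynamics, such as a neural network, including those for which efficient exploration is impossible.

### 4.2 Retaliation by regression

The imitation rule is not computationally efficient. For Markov games with public states and rewards, least squares gives an explicit alternative.

Let a stage consist of $H$ steps from a fixed state $s_1$, with the step number included in the state. Step rewards have arbitrary laws on $[0,1/H]$. Assume that $\Theta\subset\mathbb R^d$ is compact and convex, and that the mean rewards and the transitions $p_\theta(s'\mid s,a)$ are affine in $\theta$. Assume also that every model is invariant under a renaming $\sigma$ of states and actions that fixes $s_1$. The class of *all* invariant games with $S$ states and $A$ joint actions has this form, with $d\le SA(S+N)$. So do convex classes of invariant linear mixture models.

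Let $\bar g_\theta(s,a)$ be the mean one-step advantage of $j$. On its $n$-th call, the *regression rule* holds an estimate $\theta_n$ and does the following.

1. Compute a Markov perfect equilibrium of $\theta_n$ for the payoffs $g_1,\dots,g_N$. These payoffs sum to zero, so some rotation of the equilibrium gives $j$ a value function with $V_n(s_1)\le0$.
2. Play the others' part of that rotation. At step $h$, record $Y_h=g_{j,h}+V_n(s_{h+1})$, where $g_{j,h}$ is the realized one-step advantage and $V_n(s_{H+1})=0$.
3. With $q_h(\theta)=\bar g_\theta(s_h,a_h)+\sum_{s'}p_\theta(s'\mid s_h,a_h)V_n(s')$, form the loss
$$\ell_n(\theta)=\sum_{h=1}^H\big(q_h(\theta)-(Y_h+2)\big)^2.\tag{3}$$

The estimate $\theta_n$ is the mean of the density on $\Theta$ proportional to $\exp\big(-\frac1{32H}\sum_{m<n}\ell_m\big)$.

The essential feature of (3) is the added constant $2$. The model is trained as if the deviator had done better than it did at every step. Symmetry prevents this bias from raising the value of the estimated game.

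**Theorem 3.** *The regression rule concedes $B_T=8Hd\,(1+\log(T+1))$ for all $T$.*

The proof (Appendix C) works for any deterministic online algorithm that selects $\theta_n\in\Theta$: the rule concedes a quarter of its regret bound for (3). For two-player tabular games, one can use linear programming in step 1 and the Online Newton Step of Hazan et al. (2007). This gives a polynomial-time rule that concedes $\mathrm{poly}(S,A,H)\log(T+1)$.

## 5 Foolproof imitative learning

A *planner* is a single-agent algorithm that chooses a pure profile for the whole team and observes the play. Let $\mathrm{Reg}(n,\theta)$ be its expected regret over $n$ stages with respect to $v^*(\theta)$. A randomized planner runs on a common seed, which the deviator may know. Foolproof Imitative Learning (FIL) combines any planner with the turn-taking of FCL and the rules of Section 4.

> **Algorithm 1: FIL.**
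>
> **Input:** a planner and a retaliation rule against each player. Set $k=0$.
>
> **Repeat:**
> 1. Let $\pi$ be the planner's current profile.
> 2. Play a block of $N$ stages with the profiles $\pi,\sigma\pi,\dots,\sigma^{N-1}\pi$. Stop the block as soon as a finished stage shows that some player $j$ departed from its prescribed actions.
> 3. **If** nobody departed, give the first play of the block to the planner.
> 4. **Else** retaliate against $j$ for $2^k$ stages, then increase $k$ by one.
>
> With private rewards, players announce their returns after every stage, and the planner uses the announced values.

As in FCL, cooperation resumes after each retaliation.

**Theorem 4.** *Suppose the retaliation rules concede $B_T$, and put $D_T=B_T+N(3+2\log_2T)$. In every model $\theta\in\Theta$, over $T$ stages:*

1. *In self-play, each player's expected total return is at least $Tv^*(\theta)-N\,\mathrm{Reg}(\lfloor T/N\rfloor,\theta)-N$.*
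2. *A unilateral deviator has expected total advantage at most $D_T$, and expected total return at most $Tv^*(\theta)+D_T$.*
3. *Consequently, no player gains more than $N\,\mathrm{Reg}(\lfloor T/N\rfloor,\theta)+N+D_T$ by changing its algorithm.*

*If the first retaliation is made permanent, the same holds with $D_T=B_T+3N$.*

The proof is in Appendix D. When $\mathrm{Reg}$ and $B_T$ are sublinear, FIL is a learning equilibrium for long-run average returns, and each player obtains $v^*(\theta)$. Conversely, the self-play of any algorithm profile is itself a planner, so the cost of single-agent learning cannot be avoided. An informed deviator might save the team part of that cost, but by item 2 the other players share the saving.

**Corollary 2.** *Fix finite state and action sets, a horizon and a renaming $\sigma$. With public rewards, there is one algorithm, using no communication and no shared seed, whose self-play loss and gain from deviation are both $O(\log T)$ in every $\sigma$-invariant Markov game.*

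To see this, use the regression rule, and take as planner UCB1 over the pure Markov profiles. These contain an optimal profile, and UCB1 is deterministic with logarithmic regret (Auer et al., 2002). Only the planner's constant depends on the game. Planners designed for Markov decision processes give much better constants (Simchowitz and Jamieson, 2019).

## 6 Examples and lower bounds

### 6.1 Optimality of the rates

We use two symmetric two-player games. In both, the returns are $r_1=(1+g_1)/2$ and $r_2=(1-g_1)/2$, and chance first draws a public state $s$ uniformly from $\{1,\dots,d\}$.

**Quiz.** The model is $\theta\in\{0,1\}^d$. Both players guess $\theta_s$ simultaneously, and $g_1=\mathbf 1\{a_1=\theta_s\}-\mathbf 1\{a_2=\theta_s\}$.

**Market.** The model is $\theta\in[0,1]^d$. A fair public coin makes one player the trader and the other the dealer. The trader chooses $\xi\in\{-1,1\}$ while the dealer chooses a price $c\in\{0,1\}$. Chance then draws $X\sim\mathrm{Bernoulli}(\theta_s)$. The trader's advantage is $\xi(X-c)$.

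**Theorem 5.** *For every algorithm of player 2 and every $T$, there are a model and a strategy of player 1 whose expected total advantage is at least:*

1. *$\frac12\big(1-(1-1/d)^T\big)\log_2|\Theta|$ in Quiz, with public rewards;*
2. *$\frac d{24}\log(1+T/d)$ in Market, with public rewards;*
3. *$\frac3{32}\sqrt T$ in Market with $d=1$ and $\Theta=\{0,1\}$, if player 2 sees roles and actions but neither $X$ nor any reward.*

The proof is in Appendix E. By item 1, the constant $2$ in Theorem 2 is within a factor of three of the best possible. By item 2, the order $d\log T$ is optimal for $T\ge d^2$. By item 3, observing one's own rewards makes the difference between a bounded advantage and one of order $\sqrt T$.

### 6.2 The role of the assumptions

Let $\theta\in\{1,\dots,K\}$, and let each of two players receive $1$ for choosing action $\theta$ and $0$ otherwise. Finding $\theta$ by trial takes $(K-1)/2$ failures on average. Learning the minimax policy for the advantage therefore takes order $K$ stages, whereas the imitation rule concedes only $2\log K+1$.

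If the deviator's actions are hidden, it can play $\theta$ throughout and collect an advantage of $(K-1)/2$ in $K$ stages. The same happens if we break the symmetry by paying player 1 a return of $1$ unconditionally, although each model is still fair for informed players. Thus neither observed actions nor symmetry can simply be dropped.

## 7 Related work

Brafman and Tennenholtz (2004) construct efficient learning equilibria under perfect monitoring, including for a class of stochastic games, and show that they can fail to exist with private payoffs. Their 2005 paper restores existence for symmetric matrix games. The use of rotation and finite retaliation in Section 5 follows Jacq et al. (2020), who build on Littman and Stone (2005). These constructions are all tabular.

The closest results on retaliation concern imitation. Feldman, Kalai and Tennenholtz (2010) obtain a draw up to order $\sqrt T$ in two-player symmetric matrix games without seeing payoffs. Ablin and Cohen (2025) extend this to tabular Markov games whose symmetry reduces to a symmetry at each state. Their learners see less than ours, and Theorem 5 shows that this accounts for the difference in rates. Ge et al. (2024) study the reverse problem of one player seeking an equal share against many.

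For unknown zero-sum games, $\sqrt T$ regret against the value is known for matrix games (O'Donoghue et al., 2021). It is also known for Markov games of low Bellman eluder dimension (Jin et al., 2022). Maiti, Jamieson and Ratliff (2025) obtain instance-dependent polylogarithmic regret by using the opponent's actions, with bandit feedback in the $2\times2$ case. Zhang (2026) obtains polylogarithmic regret for all finite matrix games with bandit feedback, and Ito et al. (2026) treat the pure maximin benchmark. Logarithmic bounds for all matrix games must depend on the instance, because these games include bandits. Our bounds require symmetry, but they are uniform over the class and cover sequential $N$-player games of any size.

Bounding an informed player's profit by the information it reveals goes back to Aumann and Maschler (1995), whose argument gives $\sqrt T$. Market is modeled on the example of Zamir (1972), and item 3 of Theorem 5 is a symmetrized form of his lower bound.

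Our proofs borrow several tools. Theorem 1 is a linear counterpart of the information ratio bounds of Russo and Van Roy (2016). Its proof uses the cut-and-paste and Pythagorean properties of Hellinger distance from communication complexity (Bar-Yossef et al., 2004). The passage from beliefs to worst-case guarantees follows Lattimore and György (2021) and Xu and Zeevi (2023). We replace their minimax argument by a fixed point so that the players can randomize independently. The regression rule combines reward-biased estimation (Kumar and Becker, 1982) with value-targeted regression (Ayoub et al., 2020).

## 8 Conclusion

In symmetric games, the worst-case total advantage of an informed deviator is of the order of the description length of the game. Cooperation can therefore be made foolproof in any parametric class where a central planner can learn it, including large and partially observed ones.

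The guarantees are in expectation and concern unilateral deviations. They assume a known symmetry and a trajectory revealed after each stage, and we do not claim subgame perfection. An efficient rule for general nonlinear classes remains to be found.

## Appendix A. Proof of Thm. 1

Let $h(P,Q)=1-\sum\sqrt{PQ}=\frac12\sum(\sqrt P-\sqrt Q)^2$. The function $\sqrt h$ is a metric. The function $h$ is convex in each argument and does not increase when we pass to marginals. For a signed measure $P$, write $P[f]=\sum_zP(z)f(z)$.

**Lemma 1.** *Let $P_{kl}(z)=\alpha_k(z)\beta_l(z)$, for $k,l\in\{0,1\}$, be four probability distributions with nonnegative factors. Then*

$$\|P_{00}+P_{11}-P_{01}-P_{10}\|_1\le4h(P_{00},P_{11}),\tag{4}$$

$$h(P_{00},P_{01})+h(P_{10},P_{11})\le2h(P_{00},P_{11}).\tag{5}$$

*Proof.* Since $P_{00}P_{11}=P_{01}P_{10}$, we have pointwise
$$P_{00}+P_{11}-P_{01}-P_{10}=(\sqrt{P_{00}}-\sqrt{P_{11}})^2-(\sqrt{P_{01}}-\sqrt{P_{10}})^2 .$$
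For the same reason, each square sums to $2h(P_{00},P_{11})$. This gives (4). For (5), sum the inequality
$$\sqrt{P_{00}P_{01}}+\sqrt{P_{10}P_{11}}=(\alpha_0+\alpha_1)\sqrt{\beta_0\beta_1}\ge2\sqrt{P_{00}P_{11}}.\qquad\blacksquare$$

**Lemma 2.** *Let $\theta,\theta'$ be independent with the same law, and let $o$ have law $L_\theta$ given $\theta$. Then $\mathbb E\,h(L_\theta,L_{\theta'})\le I(\theta;o)$.*

*Proof.* This is the classical comparison of cutoff rate and mutual information. Put $\bar L=\mathbb E L_\theta$ and $m=\mathbb E\sqrt{L_\theta}$, so that $\mathbb E\,h(L_\theta,L_{\theta'})=1-\sum_om(o)^2$. By the Cauchy–Schwarz and Jensen inequalities,
$$\Big(\sum_o m^2\Big)^{1/2}\ge\sum_om\sqrt{\bar L}=\mathbb E_{\theta,o}\sqrt{\bar L(o)/L_\theta(o)}\ge e^{-I(\theta;o)/2}.$$
Conclude with $1-e^{-I}\le I$. $\blacksquare$

**The advantage is a second difference.** Let $\theta,\theta'$ be independent draws from the first marginal of $\nu$. Let $y_\theta$ be the law of $b$ given $\theta$, so that $y=\mathbb Ey_\theta$. With $x=x(\nu)$, define
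$$P_{\theta\theta'}(z)=\Big(p_\theta(z)\prod_{i\ne j}x_i(z)\Big)\,y_{\theta'}(z),\qquad P_\theta=P_{\theta\theta},\qquad Q_\theta=\mathbb E_{\theta'}P_{\theta\theta'}.$$
By (1), these are probability distributions, and $P_\theta$ is the law of the play given $\theta$.

The distribution $Q_\theta$ is the law of the play when player $j+k$ uses $\sigma^ky$ for every $k=0,\dots,N-1$. This profile is fixed by $\sigma$. All players thus have the same expected return, and $Q_\theta[g_j]=0$. Therefore

$$\mathbb E[g_j]=\tfrac12\,\mathbb E\,\Delta[g_j],\qquad\text{where }\ \Delta=P_{\theta\theta}+P_{\theta'\theta'}-P_{\theta\theta'}-P_{\theta'\theta}.\tag{6}$$

**Public rewards.** Since $|g_j|\le1$, equations (6) and (4) and Lemma 2 give
$$\mathbb E[g_j]\le2\,\mathbb E\,h(P_\theta,P_{\theta'})\le2I(\theta;z).$$

**Private rewards.** Let $u=(w,r_j)$. Write $h^o$ and $h^u$ for $h$ applied to the marginals of $o$ and $u$. Put $\delta^2=\mathbb E\,h^o(P_\theta,P_{\theta'})$, which is at most $I(\theta;o)$ by Lemma 2.

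The policy factors depend only on $w$, so both marginals of $P_{\theta\theta'}$ have the product form of Lemma 1. The measure $\Delta$ has total mass zero. The advantage $g_j$ is a $[0,1]$-valued function of $u$ minus a $[0,1]$-valued function of $o$. Centering both functions at $\frac12$ and applying (4) to each marginal gives

$$\mathbb E[g_j]\le\mathbb E\,h^u(P_\theta,P_{\theta'})+\delta^2.\tag{7}$$

It remains to bound the first term, which involves the hidden reward. We do so by passing through $Q_\theta$.

The laws $P_{\theta\theta}$ and $P_{\theta\theta'}$ differ only in a factor that depends on $w$, so $h(P_{\theta\theta},P_{\theta\theta'})=h^o(P_{\theta\theta},P_{\theta\theta'})$. By convexity, then (5) and the exchangeability of $\theta$ and $\theta'$,

$$\mathbb E\,h(P_\theta,Q_\theta)\le\mathbb E\,h^o(P_{\theta\theta},P_{\theta\theta'})\le\delta^2.\tag{8}$$

The triangle and Minkowski inequalities along $Q_\theta,P_\theta,P_{\theta'},Q_{\theta'}$ now give $\big(\mathbb E\,h^o(Q_\theta,Q_{\theta'})\big)^{1/2}\le3\delta$.

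Under each $Q_\theta$, the pair $(\sigma w,r_j)$ has the law of $(w,r_{j+1})$, which is a function of $o$. The bijection $\sigma$ does not depend on $\theta$. Hence $h^u(Q_\theta,Q_{\theta'})\le h^o(Q_\theta,Q_{\theta'})$.

Using (8) again along $P_\theta,Q_\theta,Q_{\theta'},P_{\theta'}$, we obtain
$$\big(\mathbb E\,h^u(P_\theta,P_{\theta'})\big)^{1/2}\le\delta+3\delta+\delta.$$
With (7), this gives $\mathbb E[g_j]\le26\delta^2\le26\,I(\theta;o)$. $\blacksquare$

## Appendix B. Proof of Thm. 2 and Cor. 1

**The belief exists.** Fix $\mu$ and let $E=\operatorname{supp}(\mu)\times\Pi_j$. For $\nu$ with full support on $E$, view $F_\nu=F_{\mu,\nu}$ as a vector indexed by $E$. It has three properties.

First, $F_\nu$ is finite and continuous in $\nu$. Indeed, $x(\nu)$ has full support, so the set of plays that are possible under $(\theta,b,x(\nu))$ does not depend on $\nu$. On these plays, $\nu(\theta\mid o)$ is positive and continuous in $\nu$.

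Second, every entry of $F_\nu$ is at least $-M$, where $M=1+C\max_{\theta\in\operatorname{supp}\mu}\log(1/\mu(\theta))$.

Third, let $\nu_\Theta$ be the first marginal of $\nu$. Theorem 1 gives
$$\langle\nu,F_\nu\rangle=\mathbb E[g_j]-C\,I(\theta;o)-C\,\mathrm{KL}(\nu_\Theta\|\mu)\le0.$$

Let $U$ be uniform on $E$. For $\eta\in(0,1)$, let $\mathcal D_\eta$ be the compact convex set of distributions $(1-\eta)\lambda+\eta U$, where $\lambda$ is any distribution on $E$. The correspondence
$$\nu\mapsto\operatorname*{argmax}_{\nu'\in\mathcal D_\eta}\langle\nu',F_\nu\rangle$$
on $\mathcal D_\eta$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\nu$. At that point,
$$(1-\eta)\max_EF_\nu+\eta\langle U,F_\nu\rangle=\langle\nu,F_\nu\rangle\le0.$$
Hence $\max_EF_\nu\le\eta M/(1-\eta)$, which is below $2^{-n}$ for small $\eta$.

**The bound.** Let $\theta$ be the true model. It stays in the support of $\mu_n$ almost surely, by the positivity noted above. Given the past, the deviator's behavior in a stage is a mixture of pure policies, independent of the others' draws. At the $n$-th call we therefore have
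$$\mathbb E[g_j\mid\text{past}]\le C\,\mathbb E\big[\log\mu_{n+1}(\theta)-\log\mu_n(\theta)\mid\text{past}\big]+2^{-n}.$$
Whether a stage is a call is determined by the past, so we may sum over the calls among the first $T$ stages and take expectations. The logarithms telescope to at most $-\log\mu_1(\theta)=\log|\Theta|$. The errors sum to at most $1$. $\blacksquare$

**Corollary 1.** Let $\theta'$ be a point of the net within $T^{-2}$ of the true model. Run the same strategies in both models. By coupling stage by stage, the laws of the first $t$ stages differ by at most $t/T^2$ in total variation. The expected sums in Definition 3 thus differ by at most $\sum_{t\le T}2t/T^2\le2$. Now apply Theorem 2 to $\theta'$.

For the second claim, cut $[0,1]^d$ into $\lceil LT^2\rceil^d$ equal cubes, and choose one model in each cube that meets $\Theta$. $\blacksquare$

## Appendix C. Proof of Thm. 3

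Consider the $n$-th call, condition on the past, and let $\theta$ be the true model. A Markov perfect equilibrium of $\theta_n$ exists by backward induction, and its rotations are also equilibria.

At any state, no action of $j$ yields more than $V_n$ in the model $\theta_n$ against the others' mixed actions. Whatever the deviator does, it follows that
$$\mathbb E\,q_h(\theta_n)\le\mathbb E\,V_n(s_h).$$
Moreover, $Y_h$ has conditional mean $q_h(\theta)$ given the history up to $(s_h,a_h)$.

By telescoping, $g_j=V_n(s_1)+\sum_h\big(Y_h-V_n(s_h)\big)$. Put $e_h=q_h(\theta)-q_h(\theta_n)$. Since $V_n(s_1)\le0$, we get
$$\mathbb E\,g_j\le\mathbb E\sum_he_h.$$
Expanding the squares in (3) and using the conditional mean of $Y_h$ gives
$$\mathbb E[\ell_n(\theta_n)-\ell_n(\theta)]=\mathbb E\sum_h\big(e_h^2+4e_h\big)\ge4\,\mathbb E\,g_j.$$
The rule therefore concedes a quarter of any bound on $\sum_n\big(\ell_n(\theta_n)-\ell_n(\theta)\big)$.

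We use the following result of Hazan, Agarwal and Kale (2007). Let $\Theta\subset\mathbb R^d$ be compact and convex, and let every $e^{-\alpha\ell_n}$ be concave. Then playing the mean of the density proportional to $e^{-\alpha\sum_{m<n}\ell_m}$ has regret at most $\frac d\alpha(1+\log(T+1))$ on every sequence of at most $T$ losses. Densities are taken on the affine hull of $\Theta$.

Here $|q_h|\le1$ and $|Y_h|\le1$. So $\ell_n=\|v\|^2$ for an affine function $v$ of the parameter, with $\|v\|^2\le16H$ on $\Theta$. The Hessian of $v\mapsto e^{-\alpha\|v\|^2}$ is a positive multiple of $2\alpha vv^\top-\mathrm{Id}$. For $\alpha=1/(32H)$, it is negative semidefinite on this ball. The regret is thus at most $32Hd(1+\log(T+1))$, and dividing by four proves the theorem. $\blacksquare$

## Appendix D. Proof of Thm. 4

**Item 1.** In a block where everyone complies, player $i$ has expected return
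$$\sum_{l=0}^{N-1}R_i^\theta(\sigma^l\pi)=\sum_{l=0}^{N-1}R^\theta_{i-l}(\pi)=\sum_{m=1}^NR_m^\theta(\pi).\tag{9}$$
In self-play, the planner receives true samples of the profiles it chose. The first $n=\lfloor T/N\rfloor$ blocks therefore give each player $N\big(nv^*(\theta)-\mathrm{Reg}(n,\theta)\big)$ in expectation. The remaining returns are nonnegative, and $Nnv^*(\theta)\ge Tv^*(\theta)-N$.

**Item 2.** The retaliation stages contribute at most $B_T$ to the expected advantage. The rule against $j$ does not use the announcements of $j$.

Now fix a block and condition on the past and on the planner's seed. Let $G\in[-N,N]$ be the sum of $g_j$ over the stages played in the block, and let $\kappa$ be the probability of a visible departure. Under compliance, $G$ has mean zero by (9). This holds for every $\pi$, even one obtained by lying to the planner.

By (1), a sequence of $N$ plays with no departure is at most as likely under the deviation as under compliance. The total probability removed from these sequences is $\kappa$, and it is moved to sequences with a departure. Hence $\mathbb EG\le2N\kappa$.

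A block containing the $(k+1)$-th departure starts after at least $2^k-1$ retaliation stages. So the blocks that start by stage $T$ contain at most $1+\log_2T$ departures. Cutting the last block at stage $T$ changes the sum by at most $N$. The blocks thus contribute at most $N(3+2\log_2T)$. With permanent retaliation there is at most one departure, and they contribute at most $3N$.

Finally,
$$r_j=\frac1N\sum_ir_i+\frac{N-1}Ng_j,$$
and the first term has conditional mean at most $v^*(\theta)$ in every stage. This bounds the deviator's return.

**Item 3** follows by subtracting the bound of item 1 from that of item 2. $\blacksquare$

## Appendix E. Proof of Thm. 5

In each case we draw $\theta$ uniformly and bound the average advantage. Some model then attains the bound.

**Item 1.** Player 1 always guesses correctly, so its advantage is never negative. On the first visit to a state $s$, the past is independent of $\theta_s$, and player 2 is wrong with probability $\frac12$. The expected number of states visited is $d\big(1-(1-1/d)^T\big)$, and $d=\log_2|\Theta|$.

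**Items 2 and 3.** Fix $\beta\in(0,1]$. At stage $t$ in state $s$, let $m_t$ and $v_t$ be the posterior mean and variance of $\theta_s$ given the public past. Player 1 privately draws $X'\sim\mathrm{Bernoulli}(\theta_s)$. As dealer, it draws $c\sim\mathrm{Bernoulli}(m_t)$. As trader, it draws $\xi$ with mean $\beta(X'-m_t)$.

The actions of player 2 contribute to the likelihood a factor that is free of $\theta$. The posteriors and this strategy are therefore defined recursively without reference to player 2's algorithm. Also, given the public past, the current action of player 2 is independent of $\theta$ and of the current draws of player 1.

As dealer, player 1 has conditional expected advantage $0$, because $X$ and $c$ both have mean $m_t$. As trader, it has
$$\beta\,\mathbb E\big[(\theta_s-m_t)(\theta_s-c)\mid\text{public past}\big]=\beta v_t.$$
Its expected total advantage is thus $\frac\beta2\sum_{t\le T}\mathbb Ev_t$.

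For item 2, take $\beta=1$. Revealing all the earlier coins $X'$ can only lower the expected posterior variance. After $n$ visits to $s$, the information about $\theta_s$ then consists of $2n$ independent coins. With a uniform prior and $k$ coins, the expected posterior variance is $1/(6(k+2))$.

The number $n$ of earlier visits to the current state has mean $(t-1)/d$. By Jensen's inequality,
$$\mathbb Ev_t\ge\mathbb E\frac1{12(n+1)}\ge\frac d{12(t-1+d)}.$$
Summing over $t$ and halving gives at least $\frac d{24}\log(1+T/d)$.

For item 3, take $\beta=T^{-1/2}$. The posterior now moves only when player 1 trades. Bayes' rule then gives $m_{t+1}=m_t+\xi\beta v_t$, where $v_t=m_t(1-m_t)\le\frac14$. Since $(m_t)$ is a martingale that starts at $\frac12$,
$$\mathbb Ev_t=\tfrac14-\mathbb E\big(m_t-\tfrac12\big)^2\ge\tfrac14-\frac{T\beta^2}{16}=\tfrac3{16}.$$
The expected total advantage is at least $\frac3{32}\sqrt T$. $\blacksquare$
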